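# The Price of Averaging: Tight Communication Bounds for Cross-Device Minimax Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated minimax algorithms save communication by letting clients take many local steps before the server averages their models. Consider $L$-smooth nonconvex-PŁ problems whose client Hessians differ by $O(\delta)$. For these, the CDMA algorithm of Xie et al. has a stated guarantee that local steps shrink the $\varepsilon^{-2}$ term of its round complexity by a factor $L/\delta$. We show that the true factor is $\log(1+L/\delta)$. The obstruction is averaging itself: on our instance, every client nearly solves the inner problem in every round, and their average loses all of this progress. More generally, we determine the large-cohort complexity of CDMA up to absolute constants as a function of the weak concavity of the objective. The published bound fails without a weak concavity condition that appears only inside its proof. With that condition, it can be improved by a further factor of order $L/\delta$, and no more.

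## 1 Introduction

Minimax objectives arise in adversarial training, AUC maximization and generative modeling. When the data are spread over many devices, a main cost of solving them is the number of communication rounds. The usual remedy is to run $K$ local steps on a cohort of $S$ clients and average the results.

Xie et al. (2023) developed Cross-Device Minimax Averaging (CDMA) for this setting. Suppose the objective is $L$-smooth and $\mu$-PŁ in the dual variable, and let $\kappa=L/\mu$. Suppose also that the Hessian dissimilarity is $\delta\ge\mu$ and the initial gap is $\Delta$. Their Theorem 4 states that CDMA finds an $\varepsilon$-stationary point in

$$
\tilde O\Big(\kappa^2\Big(\frac LK+\delta\Big)\frac{\Delta}{\varepsilon^2}\Big) \tag{1}
$$

rounds, plus terms that vanish as $S$ grows. This is their main guarantee that local steps reduce communication.

To handle the averaging step, their proof also assumes $\nabla^2f\preceq\delta I$. This assumption is absent from the theorem, and smoothness alone gives only $\nabla^2f\preceq LI$. We assume $\nabla^2f\preceq\rho I$ for some $\rho\in[\delta,L]$ and show that the correct replacement for (1) is

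$$
T^\star\asymp\frac{L\rho}{\mu^2}\left(\frac LK+\frac{\rho}{\log(1+\rho/\delta)}\right)\frac{\Delta}{\varepsilon^2}.
$$

Our contributions are the following.

1. We prove that all three versions of CDMA need $\Omega(T^\star)$ rounds. This holds for every $S\ge2$, every $K$, every momentum sequence, and all nonincreasing step sizes with a fixed primal-dual ratio and dual step at most $2/L$. The case $\rho=L$ disproves (1) as stated.
2. We prove a matching upper bound for large cohorts. Thus a logarithmic gain is available without any weak concavity assumption. For $\rho=\delta$, the bound improves (1) by the factor $L/\delta$.
3. We show that the same threshold governs minimization. With two clients in $\mathbb R^3$ and a PŁ objective, drift-corrected local gradient descent can fail to converge once its local steps last a time of order $L^{-1}\log(1+L/\delta)$.

**Notation.** We write $z=(x,y)$. Norms are Euclidean or operator norms, and logarithms are natural. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

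## 2 Related Works

**Single-machine minimax optimization.** For nonconvex-PŁ problems, smoothed gradient descent ascent (GDA) uses $O(\kappa L\Delta/\varepsilon^2)$ gradients (Yang et al. 2022). This is optimal among deterministic methods (Pan and Li 2026). Plain GDA can fail to converge under PŁ conditions (Mourrat 2026), and Ha (2026) proved that it needs a step-size ratio of order $\kappa^2$. Our Lemma 4 extends Ha's threshold from $\rho=L$ to general $\rho$ and uses the same device of rescaling to equal step sizes. We claim no novelty for the case $\rho=L$ of that lemma.

**Federated optimization with similar clients.** Shen et al. (2024) obtain $O(\kappa/\varepsilon^2)$ rounds for nonconvex-PŁ problems under full participation, without a gain from Hessian similarity. In nonconvex minimization, analyses that exploit similarity take one of two routes:

- They assume weak convexity (Karimireddy et al. 2020, 2021; Luo et al. 2025).
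- They keep one client's model instead of the average (Murata and Suzuki 2021; Patel et al. 2022; Jiang et al. 2024; Tovmasyan et al. 2026).

Tovmasyan et al. prove sharp nonconvex rates for SCAFFOLD with client selection. It is also known that averaging models from different local minima can be harmful (Zhang et al. 2016), and that local noise biases the average (Glasgow et al. 2022). Our example has no suboptimal stationary point in the inner problem, no local noise, and exact drift correction while it stalls. We know of no earlier result that determines how much of the gain from similarity survives averaging.

## 3 Problem Setting and Algorithm

The problem is
$$\min_x\max_y f(x,y),\qquad f=\mathbb E_{i\sim\mathcal D}f_i .$$
Here $\mathcal D$ is a distribution on finitely many clients, and $f_i$ is a finite average of $C^2$ sample losses $F_i(\cdot;\zeta)$. Let $\Phi(x)=\max_yf(x,y)$.

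Round $t$ of CDMA uses two cohorts $\mathcal S_t'$ and $\mathcal S_t$. Each consists of $S$ fresh independent draws from $\mathcal D$.

**(i) Gradient collection phase.** With $\alpha_0=1$, the server computes
$$m_t=(1-\alpha_t)m_{t-1}+\frac1S\sum_{i\in\mathcal S_t'}\big[\nabla f_i(z_t)-(1-\alpha_t)\nabla f_i(z_{t-1})\big].$$

**(ii) Parameter update phase.** Client $i\in\mathcal S_t$ starts at $z_{t,i}^0=z_t$. At step $k<K$ it draws a minibatch $\mathcal B$ and computes
$$(d_x,d_y)=\nabla F_i(z_{t,i}^k;\mathcal B)+\beta\big(m_t-\nabla F_i(z_t;\mathcal B)\big),\qquad z_{t,i}^{k+1}=z_{t,i}^k+(-\eta_td_x,\ \gamma_td_y).$$
The server sets $z_{t+1}=S^{-1}\sum_{i\in\mathcal S_t}z_{t,i}^K$.

The choice $\beta=0$ is CDMA-NC. The choice $\beta=1$ is CDMA-ONE if $\alpha_t\equiv1$, and CDMA-ADA otherwise.

We call a deterministic schedule **admissible** if $\beta\in\{0,1\}$, $\alpha_t\in(0,1]$, and
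$$2/L\ge\gamma_0\ge\gamma_1\ge\dots>0,\qquad \eta_t=r\gamma_t\ \text{ for some }r>0.$$
The schedules in all four theorems of Xie et al. are admissible. As in their Theorem 4, we measure the error by
$$\mathcal E_T=\frac1{TSK}\,\mathbb E\sum_{t<T}\sum_{i\in\mathcal S_t}\sum_{k<K}\|\nabla\Phi(x_{t,i}^k)\|^2 .$$

## 4 Convergence Analysis

We state the results here and prove them in Appendix A. Fix positive parameters with $\max\{\mu,\delta\}\le\rho\le L$.

**Assumption 1 (Gradient dissimilarity).** Everywhere, $\mathbb E_i\|\nabla_xf_i-\nabla_xf\|^2\le\sigma_1^2$ and $\mathbb E_i\|\nabla_yf_i-\nabla_yf\|^2\le\sigma_2^2$.

**Assumption 2 (Smoothness).** Every $\nabla F_i(\cdot;\zeta)$ is $L$-Lipschitz.

**Assumption 3 (PŁ condition).** The maximum defining $\Phi$ is attained, and $\|\nabla_yf\|^2\ge2\mu(\Phi-f)$.

**Assumption 4 (Hessian dissimilarity).** Everywhere, $\|\nabla^2F_i(\cdot;\zeta)-\nabla^2f\|\le2\delta$.

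**Assumption 5 (Joint weak concavity).** Everywhere, $\nabla^2f\preceq\rho I$.

Assumptions 1–4 are those under which (1) is stated. Assumption 5 adds nothing when $\rho=L$.

An **instance** is a problem in any dimension that satisfies these assumptions, together with a starting point whose initial gap satisfies
$$[\Phi(x_0)-\inf\Phi]+[\Phi(x_0)-f(z_0)]\le\Delta .$$
Define
$$\nu=\frac{L\rho}{\mu^2},\qquad \tau_\star=\frac{\log(1+\rho/\delta)}{\rho},\qquad \tau_K=\min\Big\{\frac KL,\tau_\star\Big\},\qquad T^\star=\frac{\nu\Delta}{\tau_K\varepsilon^2}.$$

### 4.1 Lower Bound for CDMA

**Theorem 1.** *There are absolute constants $c,C$ with the following property. Suppose*
$$\rho\ge C\mu\log^4(1+\rho/\delta),\qquad \varepsilon\le c\min\big\{\sigma_1,\ \sigma_2,\ \sqrt{\mu\Delta},\ \delta\sqrt{\Delta/\rho}\big\}. \tag{2}$$
*Fix $S\ge2$, $K\ge1$, $1\le T\le cT^\star$ and an admissible schedule. Then there is an instance on which, with probability at least $1/2$, every server iterate and every local iterate of the first $T$ rounds satisfies $\|\nabla\Phi\|\ge2\varepsilon$. In particular, $\mathcal E_T\ge2\varepsilon^2$.*

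When $\delta\ge\mu$, the first condition in (2) holds as soon as $\rho/\mu$ exceeds an absolute constant. It also allows $\delta$ to be far smaller than $\mu$.

In the main construction, all clients first travel along a valley in the dual space, which erases their initial offset from its axis. The valley then becomes a ridge. A client-specific force of relative size $\delta/\rho$ grows at rate $\rho$, so after time $O(\tau_\star)$ the clients have left the ridge in different directions. They turn back and approach global maximizers arranged around the entrance of the valley. Their average lies in the entrance again.

**Remark 1 (The bound (1) fails as stated).** Take $L=\rho=\Delta=\sigma_1=\sigma_2=1$, $\delta=\mu=1/\kappa$, $K=\lceil\kappa\rceil$, $\varepsilon=c/\kappa$ and $T=\lfloor cT^\star\rfloor$. Our instances have initial gap between $\Delta/4$ and $\Delta$. Hence, if $S$ is a sufficiently large power of $\kappa$, the schedule in Theorem 4 of Xie et al. is constant for $t<T$, and its sampling terms are negligible. That theorem then asserts $\mathcal E_T=\tilde O(\kappa/T)=\tilde O(\varepsilon^2/\kappa)$, while Theorem 1 gives $\mathcal E_T\ge2\varepsilon^2$. This does not contradict their result once the weak concavity condition from its proof is added.

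### 4.2 Analysis of CDMA-ADA and CDMA-ONE

Let $\sigma^2=\sigma_1^2/\nu+\sigma_2^2$.

**Theorem 2.** *Let $0<\tau\le\min\{K/(8L),\tau_\star/16\}$. Set $\beta=1$, $\gamma_t=\tau/K$ and $\eta_t=\gamma_t/(64\nu)$. If $\alpha_t=\max\{128\delta^2\tau^2/S,\ 1/(t+1)\}$, then on every instance*
$$\mathcal E_T\le512\,\nu\left(\frac{\Delta}{\tau T}+\frac{256\,\delta^2\tau^2\sigma^2}{S^2}+\frac{2\sigma^2(1+\log T)}{ST}\right).$$
*If instead $\alpha_t\equiv1$, then $\mathcal E_T\le512\,\nu\big(\Delta/(\tau T)+\sigma^2/S\big)$.*

Take $\tau=\min\{K/(8L),\ \tau_\star/16,\ S\varepsilon/(700\sqrt\nu\,\delta\sigma)\}$. Then CDMA-ADA reaches $\mathcal E_T\le\varepsilon^2$ in

$$O\left(1+T^\star+\frac{\nu^{3/2}\delta\sigma\Delta}{S\varepsilon^3}+\frac{\nu\sigma^2}{S\varepsilon^2}\log\Big(2+\frac{\nu\sigma^2}{S\varepsilon^2}\Big)\right) \tag{3}$$

rounds. Suppose $S\ge\sqrt\nu\,\sigma/\varepsilon$. The $\varepsilon^{-3}$ term is then at most $T^\star$, because $\tau_K\le1/\delta$. The last term is $o(\varepsilon^{-2})$. Combining this with Theorem 1 gives the exact order.

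**Corollary 1.** *Assume (2), let $\varepsilon$ be sufficiently small, and let $S\ge\max\{2,\sqrt\nu\,\sigma/\varepsilon\}$. The least $T$ for which some admissible schedule guarantees $\mathcal E_T\le\varepsilon^2$ on all instances is $\Theta(T^\star)$, with absolute implied constants.*

CDMA-ONE attains the same order when $S\ge C\nu\sigma^2/\varepsilon^2$. Table 1 compares these results with (1).

| Setting | Rounds, in units of $L\Delta/\varepsilon^2$ |
|---|---|
| Bound (1) | $\tilde O(\kappa\,\delta/\mu)$ |
| Its stated assumptions ($\rho=L$) | $\Theta\big(\kappa^2/\log(1+L/\delta)\big)$ |
| The assumptions of its proof ($\rho=\delta$) | $\Theta\big((\delta/\mu)^2\big)$ |
| General $\rho$ | $\Theta\big((\rho/\mu)^2/\log(1+\rho/\delta)\big)$ |

*Table 1: Complexity of CDMA for large $K$ and $S$, small $\varepsilon$, and $\delta\ge C\mu$.*

## 5 A Two-Client Example

The construction does not depend on client sampling or on the minimax structure.

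**Theorem 3.** *Let $0<\delta\le L$. There are $L$-smooth functions $f_+,f_-$ on $\mathbb R^3$, with mean $f$, such that $\|\nabla^2f_\pm-\nabla^2f\|\le2\delta$, $\min f=0<f(0)$, and*
$$\|\nabla f\|^2\ge \frac{cL}{\log^4(1+L/\delta)}\,f .$$
*They have the following property. Start at $z_0=0$. In each round, let both clients take $K$ steps*
$$z\leftarrow z-\gamma\big(\nabla f_\pm(z)-\nabla f_\pm(z_t)+\nabla f(z_t)\big)$$
*from $z_t$, and let $z_{t+1}$ be their average. If $\gamma\le2/L$ and $\gamma K\ge CL^{-1}\log(1+L/\delta)$, then in every round both clients return points with $f\le10^{-3}f(z_0)$, yet $f(z_{t+1})\ge0.98f(z_0)$.*

The threshold is sharp up to a constant. If $\gamma\le1/(8L)$ and $\gamma K\le(16L)^{-1}\log(1+L/\delta)$, the same method converges on every such PŁ problem. This follows from Lemma 6, applied to $-f$ with no primal variable and $e_t=0$.

## 6 Conclusion and Future Work

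Averaging limits the useful duration of local descent ascent to order $\rho^{-1}\log(1+\rho/\delta)$. Together with the necessary step-size ratio $L\rho/\mu^2$, this determines the large-cohort complexity of CDMA.

The lower bound concerns CDMA with admissible schedules. It does not cover other aggregation rules, server momentum or time-varying ratios. We have also not shown that the sampling terms in (3) are tight. These questions remain open.

## Appendix A: Deferred Analysis

### A.1 Additional Notation and an Extension Lemma

Fix a nondecreasing $C^\infty$ function $H$ with $H=0$ on $(-\infty,0]$ and $H=1$ on $[1,\infty)$.

The following lemma uses one extra coordinate to enforce the PŁ condition globally. It leaves unchanged any trajectory that avoids small gradients.

**Lemma 1.** *Let $P:\mathbb R^d\to\mathbb R$ be smooth, with $P$ and its first three derivatives bounded by an absolute constant. Let $0<m\le1$. There is a smooth $g:\mathbb R^d\times\mathbb R\to\mathbb R$ such that*
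$$\max g=0,\qquad\|\nabla^2g\|\le C,\qquad\|\nabla g\|^2\ge cm^4(-g),\qquad g(y,0)=-\tfrac12P(y)^2 .$$
*Moreover, $\partial_\omega g(y,0)=0$ whenever $\|\nabla P(y)\|\ge m$, and $g$ inherits every orthogonal symmetry of $P$.*

*Proof.* Put
$$b(y)=c_0m^2\big[1-H\big(2\|\nabla P(y)\|^2/m^2-1\big)\big].$$
Then $b\ge0$, with $b=c_0m^2$ where $\|\nabla P\|\le m/2$ and $b=0$ where $\|\nabla P\|\ge m$. The derivatives of $b$ vanish unless $\|\nabla P\|\le m$. The chain rule therefore gives $\|\nabla b\|\le Cc_0m$ and $\|\nabla^2b\|\le Cc_0$. Choose $c_0$ so that $\|\nabla b\|\le m/4$.

Define
$$Q(y,\omega)=\big[1-H(|\omega|-1)\big]\big(P(y)+\omega b(y)\big)+C_0\int_0^\omega H(|t|)\,dt .$$
For a large enough constant $C_0$, we have $\partial_\omega Q\ge1$ when $|\omega|\ge1$. When $|\omega|\le1$, we have $\partial_\omega Q\ge b$ and $\|\nabla_yQ\|\ge\|\nabla P\|-m/4$. Hence $\|\nabla Q\|\ge cm^2$ everywhere.

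Set $g=-Q^2/2$. Since $Q$ takes both signs, $\max g=0$. Also $\|\nabla g\|^2=2\|\nabla Q\|^2(-g)$. The Hessian $-\nabla Q\nabla Q^\top-Q\nabla^2Q$ is bounded, because $Q$ and its first two derivatives are bounded for $|\omega|\le2$, and $Q$ is affine with slope $C_0$ on each remaining half-space. Finally, $Q(y,0)=P(y)$ and $\partial_\omega Q(y,0)=b(y)$. The symmetry claim follows from the formulas. ∎

### A.2 Proofs of the Results in Section 4.1

**The dual landscape.** Let $\theta>0$ be small and put $n=\log(1/\theta)$. For $(s,v)\in\mathbb R\times\mathbb R^N$, write $R=\|v\|$ and $\lambda(s)=1-2H(s-10)$. Define
$$P_{\rm in}=100-\frac sn+\frac{\lambda(s)}2R^2,\qquad P_{\rm out}=s+\frac12(R-10)^2,$$
$$P=\Big[\big(1-H(R-8)\big)P_{\rm in}+H(R-8)P_{\rm out}\Big]\big(1-H(|s|-20)\big)\big(1-H(R-11)\big).$$
The last two factors equal one on the box $|s|\le20$, $R\le11$. The function $P$ and its first three derivatives are bounded uniformly in $N$ and $n\ge1$. Let $g$ be given by Lemma 1 with $m=1/n$. The dual variable is $y=(s,v,\omega)$.

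**The clients.** Fix smooth, odd, nondecreasing functions $\phi,\psi$ with these properties:

- $\phi'=1$ on $[-1,1]$, and $\phi$ is constant on $[2,\infty)$;
- $\psi=0$ on $[-1,1]$, and $\psi=1$ on $[2,\infty)$.

For $x\in\mathbb R$ and a parameter $D>0$, let
$$B(x)=2\int_{-\infty}^xH(t)\big(1-H(t-3)\big)dt,\qquad U(x)=\int_0^x\big(1-H(t-D)\big)dt .$$
Thus $B$ is bounded and nonnegative, $0\le B'\le2$, and $B'=2$ on $[1,3]$.

There are $2N$ equally likely clients $(j,\pm)$. Each has the single sample loss
$$\hat f_{j,\pm}(x,y)=g(y)-\theta U(x)+\theta\big[H(s-13)\,\phi(\pm v_j)+B(x)\,\psi(\pm v_j)\big]. \tag{4}$$
Their mean is $g(y)-\theta U(x)$. The bracket has first and second derivatives bounded by an absolute constant.

**Lemma 2.** *There are absolute constants $h_0,\theta_0>0$ such that the following holds for $0<h\le h_0$ and $\theta\le\theta_0$. Let*
$$y^{k+1}=y^k+h\nabla_y\hat f_{j,\pm}(x^k,y^k),$$
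*where the $x^k$ are arbitrary. Suppose that initially $|s|\le1$, $\|v\|\le8$, $v_j=0$ and $\omega=0$. Then every iterate with $kh\ge n$ satisfies*
$$|s|\le1,\qquad\omega=0,\qquad 8\le\pm v_j\le10,\qquad\|v_\perp\|\le\tfrac18,\qquad0\le P\le\tfrac32,$$
*where $v_\perp$ is $v$ with coordinate $j$ set to zero.*

*Proof.* Put $a=\pm v_j$. In each of the three regions below, $\|\nabla P\|\ge1/n$. By Lemma 1, $\omega$ therefore stays zero, and $g$ contributes a descent step on $P$ of size $h'=hP$.

We call $\sum h$ the *time* and $\sum h'$ the *clock*. Choose $h_0\le1/2$ so that, inside the box, $|h'|\le0.1$ and each step has length at most $0.1$. Taking $\theta_0$ small makes $n$ as large as needed.

*Stage 1: $R\le8$ and $-1\le s\le17$.* Here $P=P_{\rm in}\in[60,140]$ and $\partial_sP\le-1/n$. The updates are
$$
\begin{aligned}
s^+&=s+h'\big(1/n-\lambda'(s)R^2/2\big)+h\theta H'(s-13)\phi(a),\\
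a^+&=(1-h'\lambda(s))\,a+h\theta\big[H(s-13)\phi'(a)+B(x)\psi'(a)\big],\\
v_\perp^+&=(1-h'\lambda(s))\,v_\perp .
\end{aligned}
$$
Thus $a\ge0$, and $a$ stays zero until $s$ has exceeded $13$. Also $s^+\ge s+h'/n$, with equality when $s\le10$ or $s\ge14$.

The steps taken from $s\le10$ have total clock at least $9n$, and each multiplies $\|v_\perp\|$ by at most $e^{-h'}$. The remaining steps of this stage have total clock at most $8n$, and each multiplies it by at most $e^{h'}$. So from the moment $s>10$ through the end of the stage,
$$\|v_\perp\|\le8e^{-n}\le0.1 .$$
In particular, the stage cannot end before $s>13$.

Suppose $s\ge14$, so that $\lambda=-1$. If $a\le1$, then $h\theta\ge h'\theta/140$ shows that $a+\theta/140$ is multiplied by at least $1+h'$. If $a>1$, it is multiplied by at least $1+0.9h'$. Both factors are at least $e^{h'/2}$. While $a\le8$, the clock accumulated since reaching $s\ge14$ is therefore at most $2\log(1260/\theta)\le2.5n$. It follows that $s\le16.6$ at every iterate in this stage.

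The stage thus ends with
$$8<R\le8.1,\qquad13<s<17,\qquad a\ge7.9 .$$
Its clock is at most $18n$, so its time is at most $0.3n$.

*Stage 2: $8<R<9$ and $11\le s\le19$.* Here $\lambda=-1$ and $P_{\rm in}>P_{\rm out}\ge1$. With $H$ and $H'$ evaluated at $R-8$,
$$\partial_RP=-(1-H)R-H\cdot(10-R)-H'\cdot(P_{\rm in}-P_{\rm out})\le-1,\qquad|\partial_sP|\le1 .$$
Since $a\ge2$, the client term does not act on $v$. Hence $v$ keeps its direction and $R^+\ge R+h'$. For small $\theta_0$, the client term adds a number in $[0,h'/2]$ to $s$.

The stage therefore has clock, and hence time, at most $1.1$. It changes $s$ by at most $1.65$. It ends with $9\le R\le9.1$ and $11<s<19$.

*Stage 3: $9\le R\le10$, $s\le19$ and $P_{\rm out}\ge0$.* Here $s\ge-1/2$, $P=P_{\rm out}$ and $\partial_sP=1$. The direction of $v$ is again fixed. The client term acts only when $s\in[13,14]$, where $h'\ge h$. Hence
$$10-R^+=(1-h')(10-R),\qquad s-h'\le s^+\le s-h'/2 .$$
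These give $P_{\rm out}^+\ge P-2h'=(1-2h)P\ge0$, so the region is invariant.

While $s\ge1$, each step decreases $s$ by at least $h/2$. After time $37$ we therefore have $|s|\le1$ and $P\le3/2$ forever. The fixed direction of $v$ gives $\|v_\perp\|\le10\cdot0.1/8=1/8$, and hence $8\le a\le10$.

The total time is at most $0.3n+39\le n$. ∎

**Lemma 3.** *Assume (2), and let $S\ge2$. For an admissible schedule with $r\le3$, the conclusion of Theorem 1 holds for every $T\le c\Delta/(r\tau_K\varepsilon^2)$.*

*Proof.* **The instance.** Choose small absolute constants $c_1\le h_0/2$ and $c_2\le\theta_0$. Set
$$\theta=\frac{c_2\delta}\rho,\qquad\ell=\frac{2\varepsilon}{c_1\rho\theta},\qquad D=\frac{\Delta}{8\varepsilon\ell},\qquad N=4S^2T^2,$$
and take
$$f_{j,\pm}(z)=c_1\rho\ell^2\hat f_{j,\pm}(z/\ell),\qquad z_0=0 .$$
Note that $n\le C\log(1+\rho/\delta)$. We check the assumptions.

- All Hessians have norm at most $Cc_1\rho\le\rho$. This gives Assumptions 2 and 5.
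- Client Hessians differ from their mean by at most $Cc_1\rho\theta\le2\delta$.
- Client gradients differ from their mean by at most $C\varepsilon\le\min\{\sigma_1,\sigma_2\}$.
- The PŁ constant is at least $c\rho/n^4$, which is at least $\mu$ by (2).

The initial dual gap is $5000c_1\rho\ell^2=O(\varepsilon^2\rho/\delta^2)$, which is at most $\Delta/2$ by (2). Since $2\varepsilon\ell=\theta c_1\rho\ell^2$, this also gives $D\ge6$. The primal gap lies between $2\varepsilon\ell D=\Delta/4$ and $2\varepsilon\ell(D+1)\le\Delta/2$.

From now on, measure $z$ in units of $\ell$. The algorithm then runs on (4) with dual step $h_t=c_1\rho\gamma_t\le h_0$ and primal step $rh_t$. In the original units, $\|\nabla\Phi\|=2\varepsilon$ at all points with $x\le D$. It suffices to show that no iterate exceeds $D$.

**The corrections.** With probability at least $1/2$, the $2ST$ sampled clients have distinct indices $j$. We work on this event.

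The function $g$ is even in $v_j$. Thus coordinate $v_j$ of every iterate and of $m_t$ stays zero until index $j$ is drawn. Each client drawn in round $t$ consequently has $v_j=0$ at both $z_t$ and $z_{t-1}$.

Since $\psi(0)=0$, that client's primal gradient at these points equals the mean primal gradient. By induction, the primal part of $m_t$ is exact and the primal correction is zero. In every round, the primal update is
$$x^+=x+rh_t\theta\big(U'(x)-B'(x)\psi(\pm v_j)\big)\le x+3rh_t\theta. \tag{5}$$
If in addition $s\le1$ at $z_0,\dots,z_t$, then the whole gradient of the bracket in (4) vanishes at these evaluations. In that case the entire correction is zero, whatever $\beta$ and $\alpha_t$ are.

**Long rounds.** Call round $t$ *long* if $h_tK\ge8n$. The long rounds form an initial segment, because $\gamma_t$ is nonincreasing. We prove by induction that they keep the server in
$$\mathcal Z=\{x\le2,\ |s|\le1,\ \|v\|\le8,\ \omega=0\}.$$
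If $z_0,\dots,z_t\in\mathcal Z$, the correction vanishes and Lemma 2 applies to each client. Their indices are distinct, so the averaged vector satisfies
$$\|v\|\le10/\sqrt S+1/8<8 .$$
The bounds on $s$ and $\omega$ also survive averaging.

It remains to control $x$. The first $\lceil n/h_t\rceil$ steps take time at most $2n$. By (5), they leave $x\le2+6r\theta n\le3$, provided $c_2$ is small. Afterwards $\psi(\pm v_j)=1$. A step from $x\in[1,3]$ then decreases $x$ by at least $rh_t\theta$, and a step from $x<1$ ends below $2$. At least time $6n$ remains, so every client finishes with $x\le2$.

This completes the induction. All local iterates in long rounds have $x\le3$.

**The remaining rounds.** In these rounds,
$$h_tK\le\min\{8n,\ 2c_1\rho K/L\}\le C\rho\tau_K .$$
By (5), every iterate of the first $T$ rounds therefore satisfies
$$x\le3+CTr\theta\rho\tau_K .$$
We have $D\ge6$ and $D/(\theta\rho)=c_1\Delta/(16\varepsilon^2)$. So the right side is at most $D$ when $T\le c\Delta/(r\tau_K\varepsilon^2)$. ∎

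The next lemma rules out large ratios. Its case $\rho=L$ corresponds to the threshold of Ha (2026).

**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Assume (2), and consider an admissible schedule with $r\ge\min\{3,C_1/\nu\}$. Then there is an instance with identical clients on which $\|\nabla\Phi\|\ge2\varepsilon$ at every iterate.*

*Proof.* Give all clients the same single sample loss $f$. CDMA then reduces to GDA.

It suffices to construct $f$ with initial gap at most $C\mu$ and $\|\nabla\Phi\|\ge c\mu$ along the trajectory. Indeed, replacing $f$ by $\ell^2f(\cdot/\ell)$ preserves the assumptions, multiplies iterates and gradients by $\ell$, and multiplies gaps by $\ell^2$. Scaling the gap to $\Delta$ gives $\|\nabla\Phi\|\ge c\sqrt{\mu\Delta}\ge2\varepsilon$. By (2), we may assume that $\rho/\mu$ exceeds any given absolute constant.

*Case $r\ge3$.* Take $f=\mu(-x^2+2xy-y^2/2)$ and $z_0=(1,0)$. This function is $4\mu$-smooth and $\mu$-strongly concave in $y$, and $\Phi=\mu x^2$. Put $h=\gamma_t\mu\le1$. If $0\le y\le x/2$, then
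$$x^+\ge(1+rh)x,\qquad0\le y^+\le(1+3h)x/2\le x^+/2 .$$
Thus $x\ge1$ forever.

*Case $C_1/\nu\le r<3$.* Let $x,y\in\mathbb C\cong\mathbb R^2$, and define
$$W(p,y)=\operatorname{Re}\big(\bar p\,y\,e^{\mathrm i\log(1+|p|^2+|y|^2)}\big).$$
The $j$-th derivative of the exponential factor is $O((1+\|(p,y)\|)^{-j})$ for $j\le2$. Hence $\|\nabla^2W\|\le C_W$ for an absolute constant $C_W\ge1$.

Put $M=\rho/(36C_W\mu)$, which we may assume is large. With $u=\sqrt{292/r}\,x$, let
$$f(x,y)=9\mu\Big[MW(u/M,y)-\frac{C_W}{2M}|u|^2-\frac12|y|^2\Big].$$
In the coordinates $(u/M,y)$, the Hessian has norm at most $\rho/2$ and is bounded above by $\operatorname{diag}(0,\frac\rho4I)$. The squared scale factor from $x$ to $u/M$ is $292/(rM^2)$. This is at most $L/\rho$ if $C_1$ is large enough. So Assumptions 2 and 5 hold.

Write $Z=1+|u|^2/M^2+|y|^2$ and $w=ye^{\mathrm i\log Z}$. For fixed $x$, the map $y\mapsto w$ is a bijection that preserves the modulus. Completing the square gives
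$$\Phi(x)=\frac{9\mu}2\Big(1-\frac{C_W}M\Big)|u|^2,\qquad\Phi-f=\frac{9\mu}2|w-u|^2 .$$
The Jacobian of $y\mapsto w$ is a rotation times $I+A$, where $A=(\mathrm iy)(2y/Z)^\top$. Since $A^2=0$ and $\|A\|\le2$, its least singular value is at least $1/3$. Therefore
$$\|\nabla_yf\|^2\ge9\mu^2|w-u|^2=2\mu(\Phi-f).$$

We now follow the trajectory. Put
$$\xi=u/w=a+\mathrm ib,\qquad q=a+2b-1,\qquad h=9\mu\gamma_t,\qquad\varsigma=h+1/M+1/|y| .$$
Differentiation gives
$$\frac{\nabla_uf}{9\mu}=w+\frac{2b|y|^2}{M^2Z}u-\frac{C_W}Mu,\qquad\frac{\nabla_yf}{9\mu}=y\Big(\xi+\frac{2b|y|^2}Z-1\Big).$$
The primal update is $u^+=u-292\gamma_t\nabla_uf$. Uniformly for bounded $\xi$ and small $\varsigma$, one step therefore satisfies
$$\frac{u^+}w=\xi-292h+O(h\varsigma),\qquad\frac{y^+}y=1+h(q+\mathrm ib)+O(h\varsigma),\qquad\frac{Z^+}Z=1+2hq+O(h\varsigma).$$
Hence $w^+/w=1+h\big(q+\mathrm i(b+2q)\big)+O(h\varsigma)$, and
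$$\xi^+=\xi+hX(\xi)+O(h\varsigma),\qquad X(\xi)=-292-\xi\big(q+\mathrm i(b+2q)\big).$$

The field $X$ vanishes at $\xi_*=-3+8\mathrm i$, where $q=12$. Its Jacobian there is
$$\begin{pmatrix}7&78\\-34&-13\end{pmatrix},$$
with trace $-6$ and determinant $2561$. Both eigenvalues thus have negative real part. The Lyapunov equation supplies an inner-product norm $|\cdot|_*$ and a closed ball $E$ around $\xi_*$ in that norm such that
$$|\xi+hX(\xi)-\xi_*|_*\le(1-ch)|\xi-\xi_*|_*\qquad(\xi\in E)$$
for all small $h$. Shrink $E$ so that $q\ge1$ and $|\xi|\ge1$ on it. There is then an absolute $\varsigma_0>0$ such that $\xi\in E$ and $\varsigma\le\varsigma_0$ imply $\xi^+\in E$ and $|y^+|\ge|y|$.

By (2), both $h\le18\mu/L$ and $1/M$ are at most $\varsigma_0/3$. Start with $|y|=3/\varsigma_0$ and $\xi=\xi_*$, which is possible because $Z$ depends only on $|u|$ and $|y|$. The initial gap is $O(\mu)$. By induction, $|u|\ge|y|\ge3/\varsigma_0$ forever. Hence $\|\nabla\Phi\|\ge c\mu/\sqrt r\ge c\mu$. ∎

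*Proof of Theorem 1.* If $r\ge\min\{3,C_1/\nu\}$, apply Lemma 4. Otherwise Lemma 3 applies, and $\Delta/(r\tau_K\varepsilon^2)\ge T^\star/C_1$. ∎

### A.3 Proofs of the Results in Section 4.2

We use two known consequences of Assumptions 2 and 3.

- The function $\Phi$ is differentiable, and $\nabla\Phi(x)=\nabla_xf(x,y^*)$ for every maximizer $y^*$ of $f(x,\cdot)$ (Nouiehed et al. 2019, Lemma A.5).
- If $y^*$ is a maximizer nearest to $y$, then $\Phi(x)-f(x,y)\ge\frac\mu2\|y-y^*\|^2$ (Karimi et al. 2016, Theorem 2 and its proof).

**Lemma 5.** *For all $x,x',y$,*
$$\|\nabla_xf(x,y)-\nabla\Phi(x)\|^2\le4\nu\|\nabla_yf(x,y)\|^2,$$
$$-\tfrac L2\|x'-x\|^2\le\Phi(x')-\Phi(x)-\langle\nabla\Phi(x),x'-x\rangle\le\kappa L\|x'-x\|^2 .$$

*Proof.* Let $y^*$ be a maximizer nearest to $y$. The function $\frac\rho2\|z\|^2-f$ is convex and $2L$-smooth. Its squared gradient difference between two points is therefore at most $4L$ times its Bregman divergence. Apply this to $(x,y)$ and $(x,y^*)$, and keep only the $x$-component:
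$$\|\nabla_xf-\nabla\Phi\|^2\le4L\Big(\Phi-f+\frac\rho2\|y-y^*\|^2\Big)\le\frac{8L\rho}\mu(\Phi-f).$$
The PŁ condition gives the first claim.

For the second claim, use
$$f(x',y^*)\le\Phi(x')\le f(x',y^*)+\frac{\|\nabla_yf(x',y^*)\|^2}{2\mu}.$$
Then apply the smoothness of $f$ and the bound $\|\nabla_yf(x',y^*)\|\le L\|x'-x\|$. ∎

Fix the step sizes of Theorem 2, so that $r=1/(64\nu)$ and $\gamma=\tau/K\le1/(8L)$. Work in the coordinates $w=(x/\sqrt r,y)$. Put $\Lambda=\operatorname{diag}(-\sqrt rI,I)$ and
$$G(w)=\Lambda\nabla f(z),\qquad V(w)=2\Phi(x)-f(z)-\inf\Phi,\qquad e_t=\Lambda\big(m_t-\nabla f(z_t)\big).$$
Potentials of this form are standard (Yang et al. 2022; Xie et al. 2023). We have $V\ge0$ and $V(w_0)\le\Delta$.

Note that $\nabla V+G=(2\sqrt r(\nabla\Phi-\nabla_xf),0)$, that $r\kappa\le1/64$, and that $rL\le\rho/64$. Lemma 5 therefore gives
$$\|\nabla V+G\|\le\tfrac12\|G\|,\qquad r\|\nabla\Phi\|^2\le2\|G\|^2, \tag{6}$$
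$$-\rho\|w'-w\|^2\le V(w')-V(w)-\langle\nabla V(w),w'-w\rangle\le L\|w'-w\|^2. \tag{7}$$

In round $t$, a local step has the form
$$w_i^{k+1}=w_i^k+\gamma d_i^k,\qquad d_i^k=G(w_i^k)+e_t+p_i^k .$$
By Assumption 4, $\|p_i^k\|\le2\delta\|w_i^k-w_t\|$ for every minibatch.

Let $A_{t,i}=\gamma\sum_{k<K}\|d_i^k\|^2$, and let $A_t$ be its average over the cohort. Cauchy–Schwarz gives
$$\|w_i^k-w_t\|^2\le\tau A_{t,i},\qquad\|p_i^k\|^2\le4\delta^2\tau A_{t,i},\qquad\|w_{t+1}-w_t\|^2\le\tau A_t. \tag{8}$$

**Lemma 6.** *For every cohort and every choice of minibatches,*
$$V(w_{t+1})\le V(w_t)-\frac{\gamma}{4S}\sum_{i\in\mathcal S_t}\sum_{k<K}\|G(w_i^k)\|^2-\frac{A_t}{16}+\tau\|e_t\|^2 .$$

*Proof.* **Local progress.** By (6), every vector $d$ satisfies
$$\langle\nabla V,d\rangle\le-\langle G,d\rangle+\tfrac12\|G\|\|d\|\le-\tfrac14\|G\|^2-\tfrac14\|d\|^2+\tfrac12\|d-G\|^2 .$$
Sum the upper bound in (7) along a client's trajectory. With $\gamma L\le1/8$ and (8), this gives
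$$V(w_i^K)\le V(w_t)-\frac\gamma4\sum_{k<K}\|G(w_i^k)\|^2-\Big(\frac18-4\delta^2\tau^2\Big)A_{t,i}+\tau\|e_t\|^2. \tag{9}$$
Since $\tau\le\tau_\star/16\le1/(16\delta)$, we have $4\delta^2\tau^2\le1/64$.

**Separation of the clients.** The Jacobian $J$ of $G$ has symmetric part
$$J_s=\operatorname{diag}(-r\nabla^2_{xx}f,\ \nabla^2_{yy}f),$$
whose eigenvalues lie in $[-L,\rho]$. Its skew part has norm at most $\sqrt rL$. For a unit vector $u$,
$$\|(I+\gamma J)u\|^2\le1+2\gamma\langle u,(J_s+\gamma J_s^2)u\rangle+2\gamma^2rL^2\le1+\tfrac94\gamma\rho+\gamma\rho .$$
Thus $w\mapsto w+\gamma G(w)$ is $(1+2\gamma\rho)$-Lipschitz.

Compare every client with the common trajectory
$$\bar w^0=w_t,\qquad\bar w^{k+1}=\bar w^k+\gamma\big(G(\bar w^k)+e_t\big).$$
The shared error $e_t$ cancels in the difference. By (8),
$$\|w_i^K-\bar w^K\|\le2\delta\tau e^{2\rho\tau}\sqrt{\tau A_{t,i}} .$$

**The cost of averaging.** Apply the lower bound in (7) at the mean $w_{t+1}$. Since the mean minimizes the average squared distance,
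$$V(w_{t+1})-\frac1S\sum_iV(w_i^K)\le\frac\rho S\sum_i\|w_i^K-\bar w^K\|^2\le4\rho\delta^2\tau^3e^{4\rho\tau}A_t .$$
Put $Y=\rho/\delta\ge1$. Then $\rho\tau\le\frac1{16}\log(1+Y)\le\sqrt Y/16$. The last coefficient is therefore at most
$$\frac{4Y^{3/2}(1+Y)^{1/4}}{16^3\,Y^2}\le\frac1{512}.$$
Average (9) over the cohort and use $\frac18-\frac1{64}-\frac1{512}\ge\frac1{16}$. ∎

*Proof of Theorem 2.* We use the usual recursion for recursive momentum (Cutkosky and Orabona 2019). With $\tilde f_i=f_i-f$,
$$e_t=(1-\alpha_t)e_{t-1}+\frac\Lambda S\sum_{i\in\mathcal S_t'}\Big[\alpha_t\nabla\tilde f_i(z_t)+(1-\alpha_t)\big(\nabla\tilde f_i(z_t)-\nabla\tilde f_i(z_{t-1})\big)\Big].$$
Given the past, the summands are independent and centered. Assumptions 1 and 4, together with (8), give $\mathbb E\|e_0\|^2\le\sigma^2/S$ and
$$\mathbb E\|e_t\|^2\le(1-\alpha_t)^2\,\mathbb E\|e_{t-1}\|^2+\frac{2\alpha_t^2\sigma^2}S+\frac{8\delta^2\tau}S\mathbb EA_{t-1}.$$

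Let $\alpha=128\delta^2\tau^2/S\le1/2$. Since $1/\alpha_t\le1+1/\alpha_{t-1}$, we have $(1-\alpha_t)\alpha_{t-1}\le\alpha_t$. Induction now yields
$$\mathbb E\|e_t\|^2\le\frac{2\alpha_t\sigma^2}S+\frac{8\delta^2\tau}S\sum_{j<t}(1-\alpha)^{t-1-j}\,\mathbb EA_j .$$
Summing over $t$ and using the value of $\alpha$,
$$\tau\sum_{t<T}\mathbb E\|e_t\|^2\le\frac{2\tau\sigma^2}S(\alpha T+1+\log T)+\frac1{16}\sum_{t<T}\mathbb EA_t .$$

Now sum Lemma 6 over $t<T$. The terms in $A_t$ cancel, and (6) gives
$$\frac{r\tau T}8\,\mathcal E_T\le\Delta+\frac{2\tau\sigma^2}S(\alpha T+1+\log T).$$
Since $8/r=512\nu$, this is the first bound. If $\alpha_t\equiv1$, then $\mathbb E\|e_t\|^2\le\sigma^2/S$ for every $t$, and the same summation gives the second bound. ∎

### A.4 Proof of the Result in Section 5

*Proof of Theorem 3.* In (4), take $N=1$ and $\theta=c_2\delta/L$, and freeze $x=0$. Define
$$f_\pm=-c_1L\,\hat f_{1,\pm}(0,\cdot)$$
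on the variables $(s,v,\omega)\in\mathbb R^3$. Their mean is $-c_1Lg$. Smoothness, similarity and the PŁ inequality follow as in Lemma 3. The normalized step $h=c_1L\gamma$ satisfies $h\le h_0$, and $hK\ge n$ if $C$ is large enough.

Suppose the server is at $(s,0,0)$ with $|s|\le1$, as it is initially. The two client gradients agree there, so the correction vanishes. By Lemma 2, both clients finish with $|s|\le1$, $\omega=0$ and $0\le P\le3/2$.

Their trajectories are mirror images in $v$. The average therefore again has the form $(s,0,0)$ with $|s|\le1$, and there $P\ge99$.

On $\omega=0$ we have $f=c_1LP^2/2$, and $P=100$ at the origin. The two claims follow from $(1.5/100)^2<10^{-3}$ and $0.99^2>0.98$. ∎
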